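# The optimal growth in time of the convergence-order prefactor for relaxations of smooth nonexpansive ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract** Convex relaxations of the solutions of parametric ordinary differential equations (ODEs) converge with second order, but their usefulness depends on how the prefactor grows with time. Suppose that the Jacobian has logarithmic norm at most $-c\le0$, and let $\theta=\int_0^te^{-cs}ds$. Under related hypotheses, the analysis of Schaber, Scott, and Barton (*J. Glob. Optim.* 73:113–151, 2019) gives a prefactor of order $\theta^3$. We show that the best possible worst-case order is exactly $\theta^{5/2}$, provided that the logarithmic-norm bound and $C^3$ bounds hold in a fixed neighborhood of the trajectories. The upper bound is valid in every norm, and follows from a sharp estimate for parametric sensitivities. It fails if the neighborhood is dropped or if the vector field has only a Lipschitz first derivative. Relaxation-preserving dynamics and related methods cannot attain it: they need order $\theta^3$ even when given exact state bounds and convex envelopes of the vector field. Finally, for $C^3$ systems with more states than parameters and the maximum norm, we determine up to a constant factor how many queries a deterministic black-box algorithm needs for global optimization.

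**Keywords** deterministic global optimization · convergence-order analysis · logarithmic norm · parametric sensitivities · lower bounds

**Mathematics Subject Classification** 34A40 · 49M37 · 65L05 · 65Y20 · 90C26

## 1 Introduction

Branch-and-bound algorithms for dynamic optimization need convex and concave relaxations of the solution of an ODE on boxes of parameters. A second-order method leaves a gap of at most $\tau w^2$ on a box of width $w$. With $n_p$ parameters, a uniform partition guarantees a gap of at most $\varepsilon$ once it has about $(\tau/\varepsilon)^{n_p/2}$ boxes. The prefactor $\tau$ also governs how many boxes cluster around a minimizer [5, 19]. Its growth with time therefore limits the horizons that can be treated.

One family of methods obtains enclosures from auxiliary ODEs. It includes Harrison's bounds [7], relaxation-amplifying dynamics (RAD) [14], relaxation-preserving dynamics (RPD) [13], and the tighter optimization-based relaxations of Song and Khan [16]. Convergence orders have been established for McCormick relaxations [2], Taylor models [3], and continuous-time enclosures [18]. The long-time stability of enclosures is studied in [8].

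The closest work to ours is that of Schaber, Scott, and Barton [12], who used the logarithmic norm to follow the prefactor in time. When their comparison matrices have logarithmic norm at most $-c\le0$, their estimates depend on time through

$$\theta(t)=\int_0^te^{-cs}\,ds .$$

We call this the *memory* of the system. It is comparable to $\min\{t,1/c\}$, so it is large for long horizons and slow dynamics. The state bounds in [12] have a prefactor of order $\theta$. This quantity is squared in the error of the relaxed vector field and then integrated in time, which gives order $\theta^3$ for RPD (see Remark 3.3).

A direct estimate of the second-order sensitivity equations gives the same order. It replaces $\theta^3$ by $\theta$ when only the initial condition is uncertain. An instance is the bound of order $1/c$ in [9, Lemma 3.3] for strongly contracting gradient dynamics with a $C^3$ drift. One might therefore expect the exponent 3 to be optimal.

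In this article we show that it is not. Suppose that the logarithmic-norm bound and $C^3$ bounds hold in a fixed neighborhood of the trajectories (Assumption 3.1). Then the optimal exponent is $5/2$. The methods of [13, 14, 16] belong to a class, which we call *box-based*, that cannot get below 3. Table 1.1 summarizes these results.

**Table 1.1** Worst-case growth of the second-order prefactor for large $\theta$.

| Relaxations | Hypotheses | Prefactor | Source |
|---|---|---|---|
| RPD | those of [12] | $O(\theta^3)$ | [12] |
| Equation (4.5) | Assumption 3.1 | $O(\theta^{5/2})$ | Corollary 4.3 |
| Any | Assumption 3.1 | $\Omega(\theta^{5/2})$ | Theorem 5.1 |
| Any box-based | Assumption 3.1 | $\Omega(\theta^3)$ | Theorem 5.6 |
| Any | Lipschitz first derivative only, or no neighborhood | $\Omega(\theta^3)$ | Remark 5.2 |

For a single state, the reason for the gain is visible in Glaeser's inequality [6]. If $f_x\le0$ on a neighborhood and $f$ has bounded second and third derivatives, then $|f_{xx}|\le C|f_x|^{1/2}$. Thus curvature is created only where it is also damped. Our proof for several states and an arbitrary norm uses complex parameter values instead. It rests on the cancellation behind complex-step differentiation [17]: the quadratic term in the expansion of $\mathbf f(\mathbf u+\mathrm i\mathbf v)$ is real, so it does not enter the equation for the imaginary part. To our knowledge, the resulting sensitivity estimate (Theorem 4.2) is new.

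The remainder is arranged as follows. Sections 2 and 3 give the notation and the assumptions. Section 4 proves the upper bounds, and Section 5 proves the lower bounds. Section 6 gives matching bounds on the black-box cost of global optimization. Section 7 concludes, and Appendix A proves an approximation lemma.

## 2 Preliminaries

### 2.1 Norms and the logarithmic norm

Fix any norm $\|\cdot\|$ on $\mathbb R^{n_x}$, scaled so that $\|\cdot\|_\infty\le\|\cdot\|$. Parameters are measured in $\|\cdot\|_\infty$, and pairs in $\|(\mathbf x,\mathbf p)\|=\max\{\|\mathbf x\|,\|\mathbf p\|_\infty\}$. Derivatives carry the induced norms of multilinear maps. We write $D^j\mathbf g[\mathbf q]^j$ for the $j$th derivative of $\mathbf g$ in the direction $\mathbf q$.

**Definition 2.1** (Logarithmic norm). For a square matrix $\mathbf A$, let

$$\mu(\mathbf A)=\lim_{h\to0^+}\frac{\|\mathbf I+h\mathbf A\|-1}{h}.$$

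The function $\mu$ is convex. For the maximum norm it equals $\max_i\big(a_{ii}+\sum_{j\ne i}|a_{ij}|\big)$. See [15].

For $c\ge0$, the memory $\theta$ is increasing and satisfies

$$\dot\theta+c\theta=1,\qquad \theta(t)\le t,\qquad c\,\theta(t)\le1. \tag{2.1}$$

We write $\bar\theta=\max\{1,\theta\}$.

**Lemma 2.2.** *Let $\dot{\mathbf y}=\mathbf A(s)\mathbf y+\mathbf b(s)$ on $[0,t]$, where $\mathbf A$ and $\mathbf b$ are continuous, $\mu(\mathbf A)\le-c\le0$, and $\|\mathbf b\|\le\beta$. Then*

$$\|\mathbf y(s)\|\le\|\mathbf y(0)\|+\beta\,\theta(t),\qquad\forall s\in[0,t].$$

*Proof.* By Definition 2.1, the upper right Dini derivative of $\|\mathbf y\|$ is at most $-c\|\mathbf y\|+\beta$. Multiply by $e^{cs}$ and integrate. □

### 2.2 Bounds and relaxations

Let $I=[0,t_f]$ and let $P\subset\mathbb R^{n_p}$ be a compact box. Let $\mathbb IP$ be the set of its sub-boxes, and let $w(\hat P)$ be the longest side of $\hat P\in\mathbb IP$.

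**Definition 2.3** (State bounds and relaxations). Let $\mathbf x:I\times P\to\mathbb R^{n_x}$. *State bounds* on $\hat P$ are boxes $X^B(t)=[\mathbf x^L(t),\mathbf x^U(t)]$ that contain $\mathbf x(t,\hat P)$. *State relaxations* assign to each $\hat P\in\mathbb IP$ functions $\mathbf x^{cv}\le\mathbf x\le\mathbf x^{cc}$ on $I\times\hat P$, with $\mathbf x^{cv}$ convex and $\mathbf x^{cc}$ concave in $\mathbf p$.

**Definition 2.4** (Prefactor). State relaxations have *prefactor* $\tau(t)$ at time $t$ if

$$\sup_{\mathbf p\in\hat P}\|\mathbf x^{cc}(t,\mathbf p)-\mathbf x^{cv}(t,\mathbf p)\|_\infty\le\tau(t)\,w(\hat P)^2,\qquad\forall\hat P\in\mathbb IP.$$

This is second-order pointwise convergence in the sense of [2, 12].

## 3 Problem statement

We consider

$$\dot{\mathbf x}(t,\mathbf p)=\mathbf f(t,\mathbf x(t,\mathbf p),\mathbf p),\qquad\mathbf x(0,\mathbf p)=\mathbf x_0(\mathbf p), \tag{3.1}$$

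and suppose that a solution exists on $I$ for each $\mathbf p\in P$. Derivatives $D^j\mathbf f$ are taken with respect to $(\mathbf x,\mathbf p)$.

**Assumption 3.1.** There are an integer $k\ge3$ and constants $c\ge0$, $L\ge0$, $M\ge1$, and $\rho\in(0,1]$ such that the following hold.

1. The functions $D^j\mathbf f$, $0\le j\le k$, are continuous on a relatively open subset of $I\times\mathbb R^{n_x+n_p}$ that contains the balls in item 2.
2. For all $(t,\mathbf p)\in I\times P$, on the open ball of radius $\rho$ about $(\mathbf x(t,\mathbf p),\mathbf p)$, the function $\mathbf f(t,\cdot,\cdot)$ satisfies
$$\mu(\partial_{\mathbf x}\mathbf f)\le-c,\qquad\|\partial_{\mathbf p}\mathbf f\|\le L,\qquad\|D^j\mathbf f\|\le M\quad(2\le j\le k).$$
3. The function $\mathbf x_0$ is $C^k$ near $P$, and $\|D^j\mathbf x_0\|\le M$ on $P$ for $1\le j\le k$.

Under this assumption, $\mathbf x(t,\cdot)$ is $C^k$ near $P$. We ask for the smallest prefactor that can be guaranteed, as a function of $\theta$, when $k$, $L$, $M$, $\rho$, the dimensions, and the norm are fixed.

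*Remark 3.2.* No bound on $\|\partial_{\mathbf x}\mathbf f\|$ is imposed, so the linear part may be arbitrarily stiff. Consider an autonomous $C^k$ system for which $(\mathbf x(t,\mathbf p),\mathbf p)$ stays in a compact subset of an open set on which $\mu(\partial_{\mathbf x}\mathbf f)\le-c$. Then Assumption 3.1 holds with constants that are independent of $t_f$.

*Remark 3.3.* The cubic dependence in [12] is implicit. Corollary 4.13 there gives a state-bound prefactor $\tau_B=O(\bar\theta(t_f))$. Inequality (5.11) there gives a forcing constant proportional to $\max\{\tau_B^2,1\}$, and Corollary 5.26 multiplies this constant by $\theta$.

The hypotheses of [12] concern comparison matrices built from Lipschitz constants and relaxation constants. For one state, these matrices reduce to an upper bound on $\partial_xf$. Assumption 3.1 constrains the Jacobian itself, in any norm, but asks for more smoothness and for the margin $\rho$.

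## 4 Upper bounds on the prefactor

### 4.1 A holomorphic substitute for the vector field

Fix $\bar{\mathbf p}\in P$ and let $N=n_x+n_p$. For $\mathbf u=(\mathbf u_x,\mathbf u_p)\in\mathbb R^N$ with $\|\mathbf u\|<\rho$, define

$$\mathbf F(s,\mathbf u)=\mathbf f(s,\mathbf x(s,\bar{\mathbf p})+\mathbf u_x,\bar{\mathbf p}+\mathbf u_p)-\mathbf f(s,\mathbf x(s,\bar{\mathbf p}),\bar{\mathbf p}).$$

Since $\mathbf F$ need not be analytic, we replace it by an entire function with the same derivatives at the origin.

**Lemma 4.1.** *Let Assumption 3.1 hold. There is a constant $K\ge2M$, depending only on $k$, $M$, $\rho$, the dimensions, and the norm, with the following property. For each $\sigma\in(0,1]$ there is a continuous $\mathbf G:I\times\mathbb C^N\to\mathbb C^{n_x}$ such that, for every $s\in I$:*

1. *$\mathbf G(s,\cdot)$ is entire and takes real values on $\mathbb R^N$.*
2. *$D^j\mathbf G(s,\mathbf 0)=D^j\mathbf F(s,\mathbf 0)$ for $0\le j\le k$.*
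3. *For all real $\mathbf u,\mathbf v$ with $\|\mathbf u\|\le\rho/2$ and $\|\mathbf v\|\le\sigma$,*

$$\|\operatorname{Re}\mathbf G(s,\mathbf u+\mathrm i\mathbf v)-\mathbf F(s,\mathbf u)\|\le K\sigma^2, \tag{4.1}$$

$$\|\operatorname{Im}\mathbf G(s,\mathbf u+\mathrm i\mathbf v)-D\mathbf F(s,\mathbf u)\mathbf v\|\le K\sigma^3. \tag{4.2}$$

*If $\mathbf f$ is a polynomial of degree at most three in $(\mathbf x,\mathbf p)$, one may take $K=2M$.*

*Proof.* See Appendix A. □

The extra power of $\sigma$ in (4.2) is the source of the improvement below.

### 4.2 Convergence-order results

**Theorem 4.2.** *Let Assumption 3.1 hold and let $K$ be as in Lemma 4.1. For all $(t,\mathbf p)\in I\times P$, $\|\mathbf q\|_\infty\le1$, and $1\le j\le k$, with $\theta=\theta(t)$,*

$$\|D^j_{\mathbf p}\mathbf x(t,\mathbf p)[\mathbf q]^j\|\le\frac{4\,j!}{\pi}\,(2K+2L\theta)^j\left(\frac{4\sqrt{K\bar\theta}}{\rho}\right)^{j-1}. \tag{4.3}$$

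*In particular, the $j$th derivative is $O(\bar\theta^{(3j-1)/2})$. If $L=0$, it is $O(\bar\theta^{(j-1)/2})$.*

*Proof.* Fix $t$, $\bar{\mathbf p}=\mathbf p$, and $\mathbf q$. Set

$$\sigma=\frac{\rho}{4\sqrt{K\bar\theta}},\qquad r=\frac{\sigma}{2(K+L\theta)}.$$

Then $r\le\sigma\le\rho/4$ and $K\theta\sigma^2\le\rho^2/16$. Take $\mathbf G$ from Lemma 4.1. For $\omega\in\mathbb C$ with $|\omega|\le r$, consider

$$\dot{\mathbf z}=\mathbf G(s,(\mathbf z,\omega\mathbf q)),\qquad\mathbf z(0,\omega)=\sum_{l=1}^k\frac{\omega^l}{l!}D^l\mathbf x_0(\bar{\mathbf p})[\mathbf q]^l. \tag{4.4}$$

Write $\mathbf z=\boldsymbol\xi+\mathrm i\boldsymbol\eta$. At $s=0$, both $\|\boldsymbol\xi\|$ and $\|\boldsymbol\eta\|$ are at most $M(e^r-1)\le Kr$.

We first show that the solution exists on $[0,t]$ and satisfies $\|\boldsymbol\xi\|<\rho/2$ and $\|\boldsymbol\eta\|<\sigma$ there. Consider any initial subinterval of $[0,t]$ on which the solution exists and the corresponding weak inequalities hold. On it, (4.1) and (4.2) apply with

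$$\mathbf u=(\boldsymbol\xi,\mathbf q\operatorname{Re}\omega),\qquad\mathbf v=(\boldsymbol\eta,\mathbf q\operatorname{Im}\omega).$$

Since $\mathbf F(s,\mathbf u)=\int_0^1D\mathbf F(s,\lambda\mathbf u)\mathbf u\,d\lambda$, we obtain

$$\begin{aligned}\dot{\boldsymbol\xi}&=\Big(\int_0^1\partial_{\mathbf x}\mathbf F(s,\lambda\mathbf u)\,d\lambda\Big)\boldsymbol\xi+\mathbf b_1,&\qquad\|\mathbf b_1\|&\le Lr+K\sigma^2,\\ \dot{\boldsymbol\eta}&=\partial_{\mathbf x}\mathbf F(s,\mathbf u)\,\boldsymbol\eta+\mathbf b_2,&\|\mathbf b_2\|&\le Lr+K\sigma^3.\end{aligned}$$

Both matrices have logarithmic norm at most $-c$, the first by convexity of $\mu$. Lemma 2.2 gives

$$\begin{aligned}\|\boldsymbol\xi\|&\le(K+L\theta)r+K\theta\sigma^2\le\frac\sigma2+\frac{\rho^2}{16}<\frac\rho2,\\ \|\boldsymbol\eta\|&\le(K+L\theta)r+K\theta\sigma^3\le\frac\sigma2+\frac\sigma{16}<\sigma.\end{aligned}$$

Thus the solution cannot reach the boundary of the compact region $\{\|\boldsymbol\xi\|\le\rho/2,\ \|\boldsymbol\eta\|\le\sigma\}$ by time $t$. This proves the claim.

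By holomorphic dependence on parameters [4, Chapter 1], $\mathbf z(t,\cdot)$ is holomorphic near the disc $|\omega|\le r$. It is real for real $\omega$, so

$$\mathbf z(t,\omega)=\sum_{l\ge0}\mathbf a_l\,\omega^l$$

with real vectors $\mathbf a_l$.

For $\omega=0$, the solution of (4.4) is identically zero. Its first $k$ derivatives in $\omega$ solve variational equations that involve only $D^l\mathbf G(s,\mathbf 0)$ with $l\le k$. By item 2 of Lemma 4.1, these equations and their initial values coincide with those for $\mathbf x(s,\bar{\mathbf p}+\omega\mathbf q)-\mathbf x(s,\bar{\mathbf p})$. Hence

$$j!\,\mathbf a_j=D^j_{\mathbf p}\mathbf x(t,\bar{\mathbf p})[\mathbf q]^j,\qquad1\le j\le k.$$

Finally, as in the Borel–Carathéodory inequality, the imaginary part controls the coefficients. We have $\boldsymbol\eta(t,re^{\mathrm i\phi})=\sum_l\mathbf a_lr^l\sin l\phi$, so

$$r^j\|\mathbf a_j\|=\Big\|\frac1\pi\int_0^{2\pi}\boldsymbol\eta(t,re^{\mathrm i\phi})\sin j\phi\,d\phi\Big\|\le\frac{4\sigma}{\pi}.$$

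Substituting the values of $r$ and $\sigma$ gives (4.3). □

A bound on second derivatives yields relaxations through the αBB construction [1], which was applied to ODEs in [11]. Define

$$\alpha(t)=41\,\rho^{-1}\,(K+L\theta(t))^2\sqrt{K\bar\theta(t)}.$$

On $\hat P=[\mathbf p^L,\mathbf p^U]$, let

$$x_i^{cv/cc}(t,\mathbf p)=x_i(t,\mathbf p)\mp\frac{\alpha(t)}2\sum_{l=1}^{n_p}(p_l-p_l^L)(p_l^U-p_l). \tag{4.5}$$

**Corollary 4.3.** *Under Assumption 3.1, the functions (4.5) are state relaxations with prefactor $n_p\alpha(t)/4=O(\bar\theta^{5/2})$. If $L=0$, the prefactor is $O(\bar\theta^{1/2})$.*

*Proof.* Since $128/\pi<41$, Theorem 4.2 gives

$$|\mathbf q^{\mathrm T}\nabla^2_{\mathbf p}x_i\,\mathbf q|\le\alpha\|\mathbf q\|_\infty^2\le\alpha\|\mathbf q\|_2^2 .$$

The Hessians of $x_i^{cv}$ and $x_i^{cc}$ are $\nabla^2_{\mathbf p}x_i\pm\alpha\mathbf I$, so these functions are convex and concave, respectively. The sum in (4.5) lies between $0$ and $n_pw(\hat P)^2/4$. □

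*Remark 4.4.* Once the constants are known, evaluating (4.5) takes one solve of (3.1). For polynomial vector fields of degree at most three, $K=2M$ makes $\alpha$ explicit, with no further dependence on the norm or on the number of states.

## 5 Lower bounds on the prefactor

### 5.1 Arbitrary relaxations

For $m\in[1,2]$ and $c\ge0$, consider

$$\dot x=p-cx-x|x|^m,\qquad x(0)=0,\qquad P=[0,1]. \tag{5.1}$$

The solutions stay in $[0,1]$. For $m=2$, Assumption 3.1 therefore holds for every $k$, with $L=\rho=1$ and $M=12$.

**Theorem 5.1.** *Let $\theta=\theta(t)\ge4$. Any prefactor of any state relaxations of (5.1) satisfies*

$$\tau(t)\ge\frac{\theta^{2+1/m}}{2\cdot4^{2+3/m}}.$$

*For $m=2$, this is $\theta^{5/2}/256$. Hence the exponent $5/2$ in Corollary 4.3 is optimal.*

*Proof.* For $p\ge0$, scalar comparison gives

$$0\le x(s,p)\le\min\{p\,\theta(s),\ p^{1/(m+1)}\}.$$

Inserting the first upper bound into the nonlinear term of (5.1) gives

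$$x(t,p)\ge\theta\big(p-(p\theta)^{m+1}\big).$$

Let $h=(4/\theta)^{1+1/m}\le1$, $\hat P=[0,h]$, and $p_*=4^{-1-2/m}h$. Then $p_*^m\theta^{m+1}=1/4$, so $x(t,p_*)\ge\frac34p_*\theta$.

On the other hand, convexity and $x(t,0)=0$ give

$$x^{cv}(t,p_*)\le\frac{p_*}{h}\,x(t,h)\le p_*h^{-m/(m+1)}=\tfrac14p_*\theta.$$

The gap at $p_*$ is thus at least $p_*\theta/2$. Dividing by $h^2$ gives the result. □

*Remark 5.2.* For $m=1$, the lower bound is $\theta^3/2048$. This vector field has a Lipschitz first derivative, and $\partial_xf\le-c$ holds everywhere. The polynomial field $p-cx-x^2$ has the same solutions. It satisfies Assumption 3.1 except that $\partial_xf\le-c$ holds only for $x\ge0$, a set that contains all trajectories. So Corollary 4.3 needs both the additional smoothness and the margin $\rho$.

*Remark 5.3.* All exponents in Theorem 4.2 are optimal. For $m=2$ and $c=0$, rescaling (5.1) gives

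$$x(t,p)=t^{-1/2}\,x(1,t^{3/2}p).$$

The function $x(1,\cdot)$ is analytic and nonconstant on $[0,\infty)$, and is bounded by $p^{1/3}$. It is therefore not a polynomial, and none of its derivatives vanishes identically on $[0,1]$. Hence $\sup_P|\partial_p^jx|=\Omega(t^{(3j-1)/2})$ for $t\ge1$.

For $L=0$, take $\dot x=-x^3$ with $x(0)=p\in[0,1]$. Then $x=t^{-1/2}g(t^{1/2}p)$, where $g(y)=y/\sqrt{1+2y^2}$, and the $j$th derivative has order $t^{(j-1)/2}$. Since $g$ is strictly concave on $[0,1]$, the box $[0,t^{-1/2}]$ also forces $\tau(t)=\Omega(t^{1/2})$.

### 5.2 Relaxations built over state bounds

We next isolate a property shared by the auxiliary-ODE methods of [13, 14, 16]. Given state bounds on $\hat P$, let $\check f_i(t,\cdot,\cdot)$ denote the convex envelope of $f_i(t,\cdot,\cdot)$ on $X^B(t)\times\hat P$.

**Definition 5.4** (Box-based relaxations). State relaxations are *box-based* if, for each $\hat P$, there are state bounds with the following property. For each $\mathbf p\in\hat P$, the function $\mathbf x^{cv}(\cdot,\mathbf p)$ is absolutely continuous, and

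$$\dot x_i^{cv}(t,\mathbf p)\le\check f_i(t,\mathbf x^{cv}(t,\mathbf p),\mathbf p),\qquad i=1,\dots,n_x, \tag{5.2}$$

at almost every $t$ for which $\mathbf x^{cv}(t,\mathbf p)>\mathbf x^L(t)$ in all components.

The state bounds may be the exact interval hull of the reachable set.

**Proposition 5.5.** *RAD and RPD relaxations constructed from an inclusion monotonic relaxation function, as in [12, Section 5.1], are box-based. So are the optimization-based relaxations of [16].*

*Proof.* Consider a time at which $\mathbf z=\mathbf x^{cv}>\mathbf x^L$. The switch that keeps $\mathbf x^{cv}$ above $\mathbf x^L$ is then inactive. The point $\mathbf z$ belongs to $X^B$ and to every lower face of $X^C=[\mathbf x^{cv},\mathbf x^{cc}]$.

In RAD and RPD, $\dot x_i^{cv}$ is the lower value $f_i^{cv}$ of the relaxation function at a state argument $(X^B,Z\cap X^B)$. Here $Z=X^C$ for RAD, and $Z$ is the $i$th lower face of $X^C$ for RPD. By inclusion monotonicity, this value is at most the value at $(X^B,[\mathbf z,\mathbf z])$. As a function of $(\mathbf z,\mathbf p)$, the latter is a convex relaxation of $f_i$ on $X^B\times\hat P$ [12, Remark 5.4]. It is therefore at most $\check f_i$.

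In [16], $\dot x_i^{cv}$ is the minimum of such a convex relaxation over the $i$th lower face of $X^C$. Since that face contains $\mathbf z$, (5.2) follows again. □

Now consider two compartments with a common feed and a nonlinear exchange $g(y)=y-y^2$:

$$\begin{aligned}\dot x_1&=p-cx_1+g(x_2-x_1),\\ \dot x_2&=p-cx_2-g(x_2-x_1),\end{aligned}\qquad\mathbf x(0)=\mathbf 0,\qquad P=[0,1]. \tag{5.3}$$

The solution $x_1=x_2=p\,\theta(t)$ is linear in $p$, so its envelopes have no gap. For $|x_2-x_1|<1/2$ we have $g'>0$, and the Jacobian has logarithmic norm $-c$ in the maximum norm. Thus Assumption 3.1 holds for every $k$, with $\rho=1/4$, $L=1$, and $M=8$.

**Theorem 5.6.** *Consider any box-based relaxations of (5.3). For every $t\in I$ and every $\hat P\in\mathbb IP$, with midpoint $p$ and width $w$,*

$$\|\mathbf x(t,p)-\mathbf x^{cv}(t,p)\|_\infty\ge\frac1{24}\min\{\theta(t)^3w^2,\ \theta(t)\,w\}.$$

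*In particular, every prefactor satisfies $\tau(t)\ge\theta(t)^3/24$.*

*Proof.* Let $h=w/2$, and let $d=(x_1-x_1^{cv})+(x_2-x_2^{cv})$, evaluated at $p$. Both summands are nonnegative. Any state bounds contain the square $[(p-h)\theta,(p+h)\theta]^2$.

Suppose that $d<h\theta/2$ at some time. Then $\mathbf x^{cv}>\mathbf x^L$, and both points

$$\mathbf x^{cv}\pm\tfrac12h\theta\,(-1,1)$$

lie in $X^B$. The average of $f_1$ over these points is $f_1(\mathbf x^{cv},p)-h^2\theta^2$, and this is an upper bound for $\check f_1(\mathbf x^{cv},p)$. Also $\check f_2\le f_2$. When the two inequalities (5.2) are added, the exchange terms cancel. We obtain

$$\dot d+cd\ge h^2\theta^2\qquad\text{a.e. on }\{d<h\theta/2\}. \tag{5.4}$$

Define $b=\frac13\min\{h^2\theta^3,h\theta\}$. We use (2.1) on each branch. Where $h\theta^2<1$,

$$\dot b+cb=\tfrac13h^2\theta^2(3\dot\theta+c\theta)\le h^2\theta^2.$$

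Where $h\theta^2>1$,

$$\dot b+cb=h/3\le h^2\theta^2 .$$

Suppose that $d(t)<b(t)$. Since $d(0)\ge0=b(0)$, there is a last time $s_0<t$ at which $d\ge b$. On $(s_0,t]$ we have $d<b\le h\theta/3$. By (5.4), the function $e^{cs}(d-b)$ is then nondecreasing on $[s_0,t]$, which is a contradiction.

Hence $d\ge b$, and one of the two summands of $d$ is at least $b/2$. This gives the stated inequality. The bound on $\tau(t)$ follows by taking $w$ small. □

For $w\ge\theta^{-2}$, the gap is at least $1/24$ of the entire range $\theta w$ of the solution. On this example, a box-based method therefore cannot display second-order convergence until the boxes are narrower than about $\theta^{-2}$.

## 6 Consequences for global dynamic optimization

We now drop the requirement that an algorithm use relaxations. Let $P=[0,1]^{n_p}$ and $n_x>n_p$. Consider all systems that satisfy Assumption 3.1 in the maximum norm, with $k=3$, $L=M=\rho=1$, and given $c$ and $t_f$. The task is to compute

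$$\min_{\mathbf p\in P}x_1(t_f,\mathbf p)$$

to within $\varepsilon$. An algorithm may make two kinds of query:

- A *simulation* at $\mathbf p\in P$ returns the whole trajectory $\mathbf x(\cdot,\mathbf p)$ and its parametric derivatives through order three.
- An *evaluation* at a point of the domain of $\mathbf f$ returns $D^j\mathbf f$ there for $0\le j\le3$.

All other computation is free. Let $\mathcal N$ be the smallest worst-case number of queries among deterministic adaptive algorithms.

**Theorem 6.1.** *There is a constant $C$, depending only on $n_x$ and $n_p$, such that for $\theta=\theta(t_f)\ge1$ and $0<\varepsilon\le1$,*

$$C^{-1}\Lambda^{n_p}\le\mathcal N\le C\Lambda^{n_p},\qquad\text{where}\quad\Lambda=\min\Big\{\frac\theta\varepsilon,\ \Big(\frac{\theta^4}\varepsilon\Big)^{1/3}\Big\}.$$

*Proof.* For the upper bound, partition $P$ into cubes of side at most $h$ and simulate at their centers. By Theorem 4.2, the Taylor polynomials of degrees zero and two have errors $O(\theta h)$ and $O(\theta^4h^3)$ on each cube. If $h$ is a sufficiently small multiple of $1/\Lambda$, one of these errors is at most $\varepsilon$. Minimizing the corresponding piecewise polynomial solves the problem.

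For the lower bound, we use the standard device of hiding a bump function [10], here placed inside the dynamics. Additional states can be given the equation $\dot x_i=-cx_i$, so assume that $\mathbf x=(x_1,\mathbf y)$ with $\mathbf y\in\mathbb R^{n_p}$. Let $\kappa=2/\theta$. By (2.1), $\kappa\ge c+1/\theta$. The reference system is

$$\dot x_1=-\kappa x_1,\qquad\dot{\mathbf y}=\mathbf p-\kappa\mathbf y,\qquad\mathbf x(0)=\mathbf 0.$$

Its minimum is $0$. Moreover, $\mathbf y=b(s)\mathbf p$ with $b(s)=(1-e^{-\kappa s})/\kappa$.

On $W=[t_f-\theta/2,t_f]$ we have $s\ge\theta/2$, so $b(s)\ge\theta/4$. We also have $e^{-\kappa(t_f-s)}\ge1/e$ there. We may therefore choose a continuous $\nu\ge0$ on $I$, vanishing outside $W$, such that

$$\nu=O(1/\theta),\qquad\int_I\nu(s)\,e^{-\kappa(t_f-s)}\,ds=1.$$

Fix a smooth $\psi:\mathbb R^{n_p}\to[0,1]$ with $\psi(\mathbf 0)=1$ and compact support in $(-\frac12,\frac12)^{n_p}$. Let $h=C_0/\Lambda$, with $C_0$ chosen below. Place $\lfloor1/h\rfloor^{n_p}$ disjoint open cubes of side $h$ in $P$. For each center $\mathbf a$, form a perturbed system by adding

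$$-3\varepsilon\,\nu(s)\,\psi\Big(\frac{\mathbf y/b(s)-\mathbf a}{h}\Big)$$

to the equation for $x_1$ when $s\in W$.

The $j$th derivative of this term with respect to $\mathbf y$ is $O(\delta_j)$, where $\delta_j=\varepsilon\theta^{-1}(\theta h)^{-j}$. By the definition of $\Lambda$,

$$\delta_1\le\frac1{C_0\theta},\qquad\delta_3\le C_0^{-3},\qquad\delta_2=\sqrt{\delta_1\delta_3}\le C_0^{-2}.$$

For a sufficiently large $C_0$, the second and third derivatives have norm at most 1, and the logarithmic norm is at most $-\kappa+1/\theta\le-c$. Thus every perturbed system is admissible. Its objective is $-3\varepsilon\,\psi((\mathbf p-\mathbf a)/h)$, which has minimum $-3\varepsilon$.

A simulation distinguishes this system from the reference only if $\mathbf p$ lies in the cube about $\mathbf a$. An evaluation does so only if $s\in W$ and $\mathbf y/b(s)$ lies in that cube. Each query therefore excludes at most one perturbed system.

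No output is within $\varepsilon$ of both $0$ and $-3\varepsilon$. On the reference system, a correct algorithm must thus exclude every perturbed system, so $\mathcal N\ge\lfloor\Lambda/C_0\rfloor^{n_p}$. At least one query is always needed, because $\mathbf x_0$ may be any constant. These two facts give the lower bound. □

The two terms in $\Lambda$ are equal at $\varepsilon=\theta^{-1/2}$. For coarser tolerances, a grid search with first-order bounds is already optimal in the worst case, up to a constant factor. For finer tolerances, piecewise quadratic models with the remainder bound (4.3) are optimal. The theorem does not cover algorithms that inspect a formula for $\mathbf f$.

## 7 Conclusion

For $C^3$ systems that satisfy a nonpositive logarithmic-norm bound in a fixed neighborhood of their trajectories, the optimal second-order prefactor grows like $\theta^{5/2}$. The cubic order implicit in [12] can thus be lowered by exactly half a power. Tighter state bounds and tighter relaxations of the vector field do not suffice to bring this gain to RAD, RPD, or the method of [16], since Theorem 5.6 allows both to be exact.

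The results concern worst-case growth. We have not optimized the constants in (4.3), so the relaxations (4.5) need not be tighter than existing ones when the memory is short. Methods that exploit invariants or polynomial models need not be box-based, and we leave open which of them attain the exponent $5/2$.

## A Supporting lemmas and proofs

### A.1 Proof of Lemma 4.1

Suppose first that $\mathbf f$ has degree at most three, and take $\mathbf G=\mathbf F$. The differences in (4.1) and (4.2) are then exactly $-\frac12D^2\mathbf F(s,\mathbf u)[\mathbf v]^2$ and $-\frac16D^3\mathbf F(s,\mathbf u)[\mathbf v]^3$. Hence $K=2M$ suffices.

In general we use analytic smoothing, a technique familiar from small-divisor problems [20], and then correct the derivatives at the origin. We suppress $s$. Constants in $O(\cdot)$ depend only on $k$, $M$, $\rho$, the dimensions, and the norm. Write $\mathbf z\cdot\mathbf z=\sum_lz_l^2$, and let

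$$S=\{\mathbf z\in\mathbb C^N:\|\operatorname{Im}\mathbf z\|\le\sigma\}.$$

*Smoothing.* Fix a smooth function $\chi$ with compact support in $\{\|\mathbf u\|<\rho\}$ that equals 1 near $\{\|\mathbf u\|\le\rho/2\}$. Let

$$\mathbf R(\mathbf u)=\chi(\mathbf u)\big(\mathbf F(\mathbf u)-D\mathbf F(\mathbf 0)\mathbf u\big),$$

extended by zero. Since $\mathbf F(\mathbf 0)=\mathbf 0$, Assumption 3.1 gives $D^j\mathbf R=O(1)$ on $\mathbb R^N$ for $0\le j\le k$. Define the entire functions

$$\gamma(\mathbf z)=(2\pi\sigma^2)^{-N/2}e^{-\mathbf z\cdot\mathbf z/(2\sigma^2)},\qquad\mathbf R_\sigma(\mathbf z)=\int_{\mathbb R^N}\mathbf R(\mathbf y)\,\gamma(\mathbf z-\mathbf y)\,d\mathbf y.$$

The Gaussian has mean zero, and $D^2\mathbf R$ and $D^3\mathbf R$ are bounded. Taylor's theorem therefore gives, on $\mathbb R^N$,

$$\mathbf R_\sigma-\mathbf R=O(\sigma^2),\qquad D(\mathbf R_\sigma-\mathbf R)=O(\sigma^2),\qquad D^2(\mathbf R_\sigma-\mathbf R)=O(\sigma). \tag{A.1}$$

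For $3\le j\le k$, placing three derivatives on $\mathbf R$ and the rest on $\gamma$ gives

$$D^j\mathbf R_\sigma=O(\sigma^{3-j})\quad\text{on }\mathbb R^N. \tag{A.2}$$

On $S$ we have $|\gamma(\mathbf u+\mathrm i\mathbf v)|=\gamma(\mathbf u)\,e^{\mathbf v\cdot\mathbf v/(2\sigma^2)}=O(\gamma(\mathbf u))$. Placing all derivatives on $\mathbf R$ then gives

$$D^2\mathbf R_\sigma=O(1),\qquad D^3\mathbf R_\sigma=O(1)\quad\text{on }S. \tag{A.3}$$

*Correction.* Let $\mathbf E_j=D^j(\mathbf R-\mathbf R_\sigma)(\mathbf 0)$. By (A.1), (A.2), and $\sigma\le1$,

$$\mathbf E_0=O(\sigma^2),\qquad\mathbf E_j=O(\sigma^{3-j})\quad(1\le j\le k).$$

Let $\mathbf Q$ be the Taylor polynomial of degree $k$ at the origin of

$$\boldsymbol\zeta\mapsto e^{\boldsymbol\zeta\cdot\boldsymbol\zeta}\sum_{j=1}^k\frac{\sigma^{j-3}}{j!}\,\mathbf E_j[\boldsymbol\zeta]^j .$$

Its coefficients are real and $O(1)$. Set

$$\mathbf H(\mathbf z)=\sigma^3\,\mathbf Q(\mathbf z/\sigma)\,e^{-\mathbf z\cdot\mathbf z/\sigma^2}.$$

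Then $\mathbf H(\mathbf 0)=\mathbf 0$ and $D^j\mathbf H(\mathbf 0)=\mathbf E_j$ for $1\le j\le k$. A polynomial times $e^{-\boldsymbol\zeta\cdot\boldsymbol\zeta}$ is bounded on $\{\|\operatorname{Im}\boldsymbol\zeta\|\le1\}$, and so are its derivatives. Hence

$$D^j\mathbf H=O(\sigma^{3-j})\quad\text{on }S,\qquad0\le j\le3. \tag{A.4}$$

*Verification.* Define

$$\mathbf G(\mathbf z)=D\mathbf F(\mathbf 0)\mathbf z+\mathbf R_\sigma(\mathbf z)+\mathbf E_0+\mathbf H(\mathbf z).$$

Every term is jointly continuous in $(s,\mathbf z)$, and items 1 and 2 hold by construction.

For real $\mathbf u$ with $\|\mathbf u\|\le\rho/2$, (A.1) and (A.4) give

$$\mathbf G(\mathbf u)-\mathbf F(\mathbf u)=O(\sigma^2),\qquad D\mathbf G(\mathbf u)-D\mathbf F(\mathbf u)=O(\sigma^2).$$

By (A.3) and (A.4), both $D^2\mathbf G$ and $D^3\mathbf G$ are $O(1)$ on $S$. Thus, for real $\mathbf v$ with $\|\mathbf v\|\le\sigma$,

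$$\mathbf G(\mathbf u+\mathrm i\mathbf v)=\mathbf G(\mathbf u)+\mathrm i\,D\mathbf G(\mathbf u)\mathbf v-\tfrac12D^2\mathbf G(\mathbf u)[\mathbf v]^2+O(\sigma^3).$$

The first and third terms are real, and the second is purely imaginary. Taking real and imaginary parts gives (4.1) and (4.2). □
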